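# Provably Optimal Oracle-Efficient Private Synthetic Data via Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

*Oracle-efficient* algorithms for differentially private synthetic data avoid enumerating the data universe by calling an optimization solver, and they remain private when the solver fails. Their known error bounds are worse than that of private multiplicative weights, which enumerates the universe. In this work, we determine how much of this gap is necessary when the universe is accessed only through the solver. Consider $k$ linear queries on a universe of size $e^d$. By reusing each batch of privately sampled queries over a long window of solver calls, we reach error $\alpha$ with
$$n=O\!\left(\frac{\sqrt{d\ln(1/\delta)}\,\ln^{3/2}k}{\varepsilon\alpha^2}\right)$$
records and $O(\alpha^{-2}\ln k)$ calls. Furthermore, in the high-dimensional regime, we prove a lower bound that matches in every parameter and holds even with $e^{\Omega(d)}$ calls. The price of oracle efficiency in this model is therefore a factor of $\Theta(\sqrt{\ln k})$ in sample size.

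## 1 Introduction

In *private synthetic data release*, a curator holds $n$ records from a universe $\mathcal X$. The curator publishes artificial records that approximately preserve the averages of $k$ queries, subject to *Differential Privacy (DP)*. Write $d=\ln|\mathcal X|$ and $L=\ln k$. Private multiplicative weights and its variant MWEM (Hardt & Rothblum, 2010; Hardt et al., 2012) attain the optimal error $d^{1/4}L^{1/2}n^{-1/2}$ for fixed privacy parameters, but they store a weight for every element of $\mathcal X$.

Oracle-efficient methods replace this enumeration with calls to a solver, such as an integer programming package. DualQuery (Gaboardi et al., 2014) simulates a game in which a query player runs exponential weights and the solver best responds to a sample of queries. Every sampled query consumes privacy, and a new batch is drawn in every round. Later algorithms improve the rate (Vietri et al., 2020), but none reaches that of MWEM; see Table 1.

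Adversarial imitation learning has a similar bottleneck, since each reward update requires new trajectories from the current policy. Chen et al. (2024) observed that exponentiated updates move slowly, so that one player can be trained on the other's old samples without importance weights. Their analysis splits the resulting error into regret, estimation error and distribution shift. This leads us to the following question: *can sample reuse close the gap between oracle-efficient algorithms and MWEM, and if not, what is the best possible rate?* We answer it for algorithms that see the universe only through the solver and whose privacy does not depend on the solver's behavior. Our contributions are as follows:

1. We give an algorithm that reuses each batch for $\Theta(\alpha^{-2})$ solver calls and has error $O(d^{1/4}L^{3/4}n^{-1/2})$. It makes as few calls as DualQuery, up to a constant.
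2. We prove that no algorithm in this model does better, even with $|\mathcal X|^{\Omega(1)}$ calls, Boolean queries and an arbitrary output format. The bound is also tight in $\varepsilon$ and $\delta$. This is our main contribution, and it shows that the rate of MWEM is unattainable in the model.

**Table 1.** Error bounds, omitting privacy parameters and lower-order logarithms.

| Algorithm | Error | Access to $\mathcal X$ |
|---|---|---|
| DualQuery | $d^{1/6}L^{1/2}n^{-1/3}$ | solver |
| DQRS | $d^{1/5}L^{3/5}n^{-2/5}$ | solver |
| FEM | $d^{3/4}L^{1/2}n^{-1/2}$ | solver and bit encoding |
| sepFEM | $d^{5/8}L^{1/2}n^{-1/2}$ | solver and small separator set |
| **This work, upper and lower bound** | $d^{1/4}L^{3/4}n^{-1/2}$ | solver |
| MWEM | $d^{1/4}L^{1/2}n^{-1/2}$ | enumeration |

## 2 Related Work

Private synthetic data is computationally hard in the worst case (Ullman & Vadhan, 2011), which motivates the use of solvers. Gaboardi et al. (2014) introduced DualQuery. Neel et al. (2019) formalized privacy that is robust to solver failures and gave algorithms for classes with small separator sets. They also proved a barrier for a restricted family of oracle-based learners. Vietri et al. (2020) proposed FEM, sepFEM and DQRS, the last of which already recycles queries by rejection sampling. In terms of $\theta=dL^3/n^2$, the errors of DualQuery and DQRS are $\theta^{1/6}$ and $\theta^{1/5}$. We show that the optimum is $\theta^{1/4}$. This also improves on FEM and sepFEM whenever $L\le d$.

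A second line of work converts average error into worst-case error. Dwork et al. (2010) introduced boosting for queries, and we take our clipped scores and median aggregation from them. Dwork et al. (2015) combined this method with a Frank–Wolfe implementation of the projection mechanism (Nikolov et al., 2013) to release marginals. Our algorithm follows the same outline. What we add on the algorithmic side is a version for arbitrary queries whose analysis loses no logarithmic factor, as a matching lower bound requires.

Lower bounds for unrestricted algorithms come from fingerprinting (Bun et al., 2014; Lyu & Talwar, 2025). They cannot exceed the rate of MWEM. We use the Beta prior of Steinke & Ullman (2017) and the group privacy argument of Steinke & Ullman (2016). Instances that an oracle reveals in stages are familiar from optimization and online learning (Nemirovski, 1994; Hazan & Koren, 2016). Our construction makes a fingerprinting cost accumulate over $\Theta(L)$ such stages, in a universe whose logarithmic size is essentially that of one stage.

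## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$, $e_q$ for the $q$-th basis vector, and $\langle u,x\rangle_U=\sum_{q\in U}u_qx_q$. The projection onto $[-1,1]$ is $\operatorname{clip}(\cdot)$. Throughout, $k\ge3$, $L=\ln k$, $d\ge1$, $\alpha,\varepsilon\in(0,1]$ and $\delta\le1/e$.

**Query release.** We identify a record with its vector of query values. A universe is then a set $\mathcal X\subseteq[-1,1]^k$ with $\ln|\mathcal X|\le d$. The true answer vector $y$ of a dataset $S\in\mathcal X^n$ is its mean. An output $a\in\mathbb R^k$ has error $\|a-y\|_\infty$. For synthetic data, $a$ is the mean of the released records.

**Oracle algorithms.** An oracle algorithm receives $S$ and the numerical parameters, but no description of $\mathcal X$. It may send objectives $w\in\mathbb R^k$ to a *solver*, which is any rule that maps the objectives received so far to a point of $\mathcal X$. The solver is *$\zeta$-approximate* if each reply $x$ satisfies
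$$\langle w,x\rangle\ge\max_{x'\in\mathcal X}\langle w,x'\rangle-\zeta\|w\|_1 .$$
It is *exact* if this holds with $\zeta=0$. A bound on the number of calls must hold against every solver.

**Definition 3.1 (Robust privacy).** An oracle algorithm is *robustly $(\varepsilon,\delta)$-DP* if, for every universe, every solver, all $S,S'\in\mathcal X^n$ differing in one record, and every set $E$ of outputs,
$$\mathbb P_S(E)\le e^\varepsilon\,\mathbb P_{S'}(E)+\delta .$$

We account for privacy through zero-concentrated DP (zCDP), using only the following facts.

**Lemma 3.2 (Bun & Steinke, 2016).** *An $\varepsilon_0$-DP mechanism is $\varepsilon_0^2/2$-zCDP. Adding $\mathcal N(0,\sigma^2)$ noise to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

**Remark.** Definition 3.1 constrains only the output, so the objectives may depend on the data in any way. The solver may remember earlier calls. Every algorithm that uses the solver only to post-process private releases, including DualQuery and DQRS, is robustly private.

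## 4 Oracle-Efficient Synthetic Data with Sample Reuse

DualQuery runs for about $L/\alpha^2$ rounds and draws about $d/\alpha^2$ queries in each. One draw has privacy parameter about $L/(\alpha n)$, so composition requires $n$ to scale as $\alpha^{-3}$. The query weights move by a factor $1\pm O(\alpha)$ per round. A batch therefore stays representative for about $1/\alpha$ rounds. This is the square-root window of Chen et al. (2024), and it corresponds to the $\alpha^{-5/2}$ scaling of DQRS.

To reach $\alpha^{-2}$, a batch must last for $1/\alpha^2$ rounds. We achieve this by (i) limiting the movement of the query weights over a whole window to a constant factor and (ii) training on a nonnegative loss, which such a movement inflates by only a constant factor. This leaves $O(L)$ batches. We then show that their total cost is unavoidable. Longer proofs are deferred to the Appendix.

### 4.1 An Algorithm with Long Replay Windows

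For a target error $\alpha$ and failure probability $\beta$, set
$$\zeta=\frac{\alpha}{150},\quad \lambda=70\zeta,\quad R=\lceil4L\rceil,\quad N=\Big\lceil\frac4{\zeta^2}\Big\rceil,\quad B=\Big\lceil\frac{18\,(d+\ln(2R/\beta))}{\zeta^2}\Big\rceil .$$

> **Algorithm 1: Synthetic data with query replay**
>
> **For** $r=1,\dots,R$:
>
> 1. Draw $q_1,\dots,q_B$ independently from $p_r(q)\propto\exp\big(\sum_{r'<r}c_{r'}(q)\big)$.
> 2. For $i\in[B]$, set $\hat y_i=\operatorname{clip}\big(y_{q_i}+\mathcal N(0,\zeta^2)\big)$ and $u^1_i=0$.
> 3. For $t=1,\dots,N$, send $w^t=\frac1B\sum_iu_i^te_{q_i}$ to the solver, receive $x^t$, and update
> $$u_i^{t+1}=\operatorname{clip}\Big(u_i^t+\frac{\hat y_i-x^t_{q_i}}{2\sqrt N}\Big).$$
> 4. Set $a^r=\frac1N\sum_tx^t$ and $c_r(q)=\min\{1,|a^r_q-y_q|/\lambda\}$.
>
> Let $\tilde a$ be a coordinatewise median of $a^1,\dots,a^R$.
>
> Run exponential weights on the $2k$ vectors $\pm e_q$ for $\lceil16L/\zeta^2\rceil$ rounds. In each round, send their weighted mean to the solver, receive $x$, and give $\pm e_q$ the gain $\pm(\tilde a_q-x_q)$.
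>
> **Output** the records received in this last stage.

**Data updates.** Step 3 performs projected gradient ascent on a fixed buffer. It costs no privacy, however long it runs. Its error consists of regret, label noise and estimation error.

**Lemma 4.1.** *If the solver is $\zeta$-approximate, then with probability at least $1-\beta$,*
$$\mathbb E_{q\sim p_r}|a_q^r-y_q|\le7\zeta\qquad\text{for all } r\in[R].$$

**Query updates.** Lemma 4.1 concerns the distribution at the start of a window. The next result shows that the shift during the window costs only a constant factor.

**Lemma 4.2.** *For every $q\in[k]$,*
$$\sum_{r=1}^Rc_r(q)\le L+\frac{e-1}{\lambda}\sum_{r=1}^R\mathbb E_{q'\sim p_r}|a^r_{q'}-y_{q'}| .$$

*Proof.* Let $\Phi_r$ be the normalizer of $p_r$, so $\Phi_1=k$. Since $e^c\le1+(e-1)c$ on $[0,1]$,
$$\ln(\Phi_{r+1}/\Phi_r)=\ln\mathbb E_{p_r}e^{c_r}\le(e-1)\,\mathbb E_{p_r}c_r .$$
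Sum over $r$ and use $\sum_rc_r(q)\le\ln\Phi_{R+1}$. ∎

**Theorem 4.3.** *There is an absolute constant $C$ such that, if*
$$n\ge C\,\frac{\sqrt{(d+\ln(L/\beta))\ln(1/\delta)}\;L^{3/2}}{\varepsilon\alpha^2},$$
*then Algorithm 1 is robustly $(\varepsilon,\delta)$-DP. With any $\zeta$-approximate solver, its synthetic data has error at most $\alpha$ with probability at least $1-\beta$. It makes $O(L/\alpha^2)$ calls and uses $\operatorname{poly}(n,k,d,1/\alpha,\ln(1/\beta))$ further arithmetic operations.*

### 4.2 The Limit of Sample Reuse

A single window of Algorithm 1 costs about as much privacy as an entire run of MWEM. Composition over $\Theta(L)$ windows causes the extra factor $\sqrt L$. One might hope to remove this factor by reusing information across windows, or by a different algorithm altogether. The following result rules out both.

**Theorem 4.4.** *There are absolute constants $c,C>0$ for which the following holds. Let $\alpha\le1/20$ and suppose that*
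$$L\ \text{ and }\ \ln(1/\delta)\ \text{ both lie in }\ \Big[\,C\ln\frac{d}{\alpha\varepsilon},\ \frac dC\,\Big].\tag{1}$$
*Consider a robustly $(\varepsilon,\delta)$-DP oracle algorithm that makes at most $M\le e^{d/C}$ calls. Suppose that its error is at most $\alpha$ with probability at least $1/2$, for every $\mathcal X\subseteq\{\pm1\}^k$ with $\ln|\mathcal X|\le d$, every $S\in\mathcal X^n$ and every exact solver. Then*
$$n\ge c\,\frac{\sqrt{d\ln(1/\delta)}\;L^{3/2}}{\varepsilon\alpha^2}.$$

The hard universe is built from nested random sets of queries $U_1\supseteq\dots\supseteq U_J$, with $J=\Theta(L)$. Level $j$ consists of the true records with their coordinates in $U_j$ overwritten by one of $e^{\Theta(d)}$ random decoys. These decoys hide all deeper levels unless an objective correlates with the data on $U_j$. An accurate algorithm must therefore either single out a record directly or produce such a correlation on each of $J$ disjoint sets of queries. If $n$ is small, these correlations together identify a record. A solver that cooperates only after identifying that record then makes its presence visible in the output.

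**Main result.** Combining the two bounds gives the optimal sample size.

**Theorem 4.5.** *Let $\alpha\le1/20$, assume (1), and let $CL/\alpha^2\le M\le e^{d/C}$. The smallest $n$ for which a robustly $(\varepsilon,\delta)$-DP algorithm with $M$ calls to an exact solver can guarantee error $\alpha$ with probability $2/3$ is*
$$\Theta\Bigg(\underbrace{\frac{\sqrt{d\ln(1/\delta)}\;L}{\varepsilon\alpha^2}}_{\text{sample size of MWEM}}\ \cdot\underbrace{\sqrt L}_{\text{price of oracle access}}\Bigg).$$

*Proof.* Apply Theorem 4.4 and Theorem 4.3 with $\beta=1/3$, noting that $\ln(3L)=O(d)$ under (1). ∎

In particular, raising the number of calls from $O(L/\alpha^2)$ to a small power of $|\mathcal X|$ improves the sample size by at most a constant factor.

## 5 Conclusion

We determined, up to constants, the sample complexity of robustly private synthetic data in the high-dimensional regime when the universe is accessible only through a solver. Replaying $O(\ln k)$ batches of queries attains the optimum, which exceeds the unrestricted optimum by a factor $\sqrt{\ln k}$.

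Some questions remain. The lower bound uses privacy against solvers with memory, so it does not cover algorithms that are private only when the solver is correct or memoryless. It also treats the universe as a black box, and additional structure may help for particular families such as marginals.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.1

Fix a window $r$ and condition on the earlier windows.

*Estimation error.* By symmetrization, contraction and Massart's finite class lemma, the expectation of
$$\sup_{a\in\operatorname{conv}\mathcal X}\Big(\mathbb E_{q\sim p_r}|a_q-y_q|-\frac1B\sum_i|a_{q_i}-y_{q_i}|\Big)$$
is at most $2\sqrt{2d/B}$. One sample changes the supremum by at most $2/B$. By McDiarmid's inequality, with probability at least $1-\beta/(2R)$ the supremum is at most
$$2\sqrt{2d/B}+\sqrt{2\ln(2R/\beta)/B}\le\zeta .$$

*Label noise.* Let $\omega=\frac1B\sum_i|\hat y_i-y_{q_i}|$. Clipping can only reduce each term. Gaussian concentration therefore gives $\omega\le2\zeta$, except with probability $e^{-B/2}\le\beta/(2R)$.

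*Regret.* Each $u_i$ follows projected gradient ascent on $[-1,1]$ from $0$, with gradients bounded by $2$ and step size $1/(2\sqrt N)$. Its regret is at most $2\sqrt N$. Comparing with the best sign for each $i$ gives
$$\frac1B\sum_i|\hat y_i-a^r_{q_i}|\le\frac1N\sum_t\frac1B\sum_iu^t_i(\hat y_i-x^t_{q_i})+\frac2{\sqrt N}\le\omega+\frac1N\sum_t\langle w^t,y-x^t\rangle+\zeta .$$
Since $y\in\operatorname{conv}\mathcal X$ and $\|w^t\|_1\le1$, each inner product is at most $\zeta$. Hence
$$\frac1B\sum_i|a^r_{q_i}-y_{q_i}|\le2\omega+2\zeta\le6\zeta .$$
Add the estimation error and take a union bound over $r$. ∎

### A.2 Proof of Theorem 4.3

*Privacy.* Fix any solver. Its replies, the vectors $a^r$ and the output are functions of the pairs $(q_i,\hat y_i)$ generated so far. It therefore suffices to account for these pairs.

Changing one record changes each $y_q$ by at most $2/n$. Given the earlier pairs, it changes each exponent in $p_r$ by at most $2R/(n\lambda)$. Each draw is thus $4R/(n\lambda)$-DP. By Lemma 3.2, the algorithm is $\rho$-zCDP with
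$$\rho=\frac{RB}{n^2}\Big(\frac{8R^2}{\lambda^2}+\frac2{\zeta^2}\Big)=O\Big(\frac{L^3(d+\ln(L/\beta))}{\alpha^4n^2}\Big).$$
For large $C$ we have $\rho\le\varepsilon^2/(9\ln(1/\delta))$, which implies $(\varepsilon,\delta)$-DP.

*Accuracy.* On the event of Lemma 4.1, Lemma 4.2 gives
$$\sum_rc_r(q)\le\frac R4+\frac{(e-1)R}{10}<\frac R2 .$$
So fewer than half of the windows have $|a^r_q-y_q|\ge\lambda$, and $\|\tilde a-y\|_\infty\le\lambda$.

In each round of the last stage, the weighted gain is
$$\langle w,\tilde a-x\rangle\le\langle w,\tilde a-y\rangle+\zeta\le\lambda+\zeta .$$
The gains lie in $[-2,2]$. With the standard step size, the average regret of exponential weights over $N'=\lceil16L/\zeta^2\rceil$ rounds is at most $4\sqrt{\ln(2k)/(2N')}\le\zeta$. The mean $a$ of the output therefore satisfies $\|a-\tilde a\|_\infty\le\lambda+2\zeta$. It follows that $\|a-y\|_\infty\le142\zeta\le\alpha$.

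The number of calls is $RN+N'=O(L/\alpha^2)$. The bound on the remaining work is immediate from the algorithm. ∎

### A.3 Proof of Theorem 4.4

**Parameters.** Set
$$D=2\lfloor d/8\rfloor,\qquad\pi=e^{-160},\qquad J=1+\lfloor L/640\rfloor,\qquad\kappa=\frac{L}{288\alpha^2},$$
$$s=\frac{\ln(1/\delta)}{10},\qquad\tau=\sqrt{18s},\qquad g=\Big\lceil\frac s{2\varepsilon}\Big\rceil,\qquad\nu=\lceil n/g\rceil .$$
Suppose that
$$n\le\frac{g\kappa\sqrt{JD}}{100\,\tau}.\tag{2}$$
The right side is at least a constant multiple of the claimed bound. It is thus enough to show that (2) forces a success probability below $1/2$.

Under (2), $\nu\le1+\kappa\sqrt{JD}$. For large $C$, the assumptions of the theorem give the following inequalities, which we use freely:
$$s\ge2,\qquad g\varepsilon\le s,\qquad\max\{g,\,2\nu+J+3\}\le e^s,\qquad J\le\kappa/2,\qquad\tau\le\sqrt D/1000,$$
$$(M+1)e^{13s}\le e^{D/2048},\qquad e^D\ge k^4,\qquad\sqrt k\ge4JD/\alpha^4 .$$

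**The instance.** Draw the following three groups of objects independently.

- Draw $b\in[-1,1]^k$ with independent coordinates of density proportional to $(1-b_q^2)^{\kappa-1}$. Given $b$, draw independent *rows* $x_1,\dots,x_\nu,h_1,\dots,h_J$ from the product distribution on $\{\pm1\}^k$ with mean $b$.
- Let $U_1=[k]$. For $j<J$, form $U_{j+1}$ by keeping each element of $U_j$ independently with probability $\pi$. Let $U_{J+1}=\emptyset$.
- For each $j\le J$, draw a list $Z_j$ of $\lfloor e^{3D}\rfloor$ independent uniform vectors from $\{\pm1\}^k$.

For $j\le J$, let $\mathcal X_j$ contain every vector that equals some $x_i$ outside $U_j$ and some $z\in Z_j$ on $U_j$. Let $\mathcal X_{J+1}=\{x_1,\dots,x_\nu\}$ and $\mathcal X=\bigcup_j\mathcal X_j$. Then $|\mathcal X|\le\nu(Je^{3D}+1)\le e^d$.

Let $\mathcal O_j(w)$ maximize $\langle w,\cdot\rangle$ over $\mathcal X_1\cup\dots\cup\mathcal X_j$. Break ties by the smallest level, then by row index, then by list index. The solver $\mathcal O_{J+1}$ is exact.

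The dataset $S$ has $n$ entries and contains each $x_i$ between $1$ and $g$ times. Let $y$ be its mean. Form $S^{(i)}\in\mathcal X^n$ by replacing the copies of $x_i$ with the first vector of $Z_1$.

We write $\mathbb P$ for probabilities on input $S$ and $\mathbb P_i$ for probabilities on input $S^{(i)}$, over both the instance and the algorithm's coins. Changing the input does not change the instance or $y$. In either case, a run is called *accurate* if its output satisfies $\|a-y\|_\infty\le\alpha$.

Take any solver determined by the instance, and any event $E$ determined by the instance and the output. Group privacy, applied to each instance and then averaged, gives
$$\mathbb P(E)\le e^s\,\mathbb P_i(E)+e^{-8s},\qquad\mathbb P_i(E)\le e^s\,\mathbb P(E)+e^{-8s},\tag{3}$$
because $ge^{g\varepsilon}\delta\le e^{-8s}$.

We will also use Hoeffding's inequality in the following form. If $\xi$ has independent coordinates in $[-1,1]$ and $u$ is fixed, then
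$$\Pr\big(\langle u,\xi-\mathbb E\xi\rangle>t\|u\|_2\big)\le e^{-t^2/2}.\tag{4}$$

**Normalized objectives.** For $w\in\mathbb R^k$ and $U\subseteq[k]$, define $v(w,U)$ as follows. If $w$ has fewer than $D$ nonzero coordinates in $U$, set $v(w,U)=0$. Otherwise, let $m$ be the $D$-th largest value of $|w_q|$ on $U$. Let $\bar w_q=\operatorname{sign}(w_q)\min\{|w_q|,m\}$ on $U$ and $\bar w_q=0$ elsewhere, and set
$$v(w,U)=\sqrt D\,\bar w/\|\bar w\|_2 .$$
Since $\|\bar w\|_2^2\ge Dm^2$, we always have $\|v\|_\infty\le1$ and $\|v\|_2^2\le D$.

**Lemma A.1.** *With probability at least $1-e^{-9s}$, the following holds for all $j\le J$, all $w$ and $U$, and all $x\in\{\pm1\}^k$. If $\langle v(w,U),x\rangle\le D/4$, then some $z\in Z_j$ has $\langle w,z\rangle_U\ge\langle w,x\rangle_U$.*

*Proof.* Halfspaces cut out at most $2^{k^2}$ subsets of the cube. Hence every list meets every halfspace of uniform measure at least $e^{-2D}$, except with probability $J2^{k^2}\exp(-e^D/2)\le e^{-9s}$. It remains to show that $\{z:\langle w,z\rangle_U\ge\langle w,x\rangle_U\}$ has at least this measure.

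Write $v=v(w,U)$. If $v=0$, it suffices for $z$ to match fewer than $D$ signs. Otherwise, let $H\subseteq U$ index the $D$ largest values of $|w_q|$. On $U$, the vector $w-\bar w$ is supported on $H$ and has the signs of $w$. So it suffices that $z$ match the signs of $w$ on $H$ and satisfy $\langle v,z\rangle\ge D/4$.

The signs match with probability $2^{-D}$. In that case $H$ contributes $\mu D$ to $\langle v,z\rangle$, where $\mu=\|v\|_\infty$. If $\mu\ge1/4$, we only need the remaining sum to be nonnegative, which has probability at least $1/2$.

If $\mu<1/4$, we use a blocking argument as in Montgomery-Smith (1990). The squared norm of $v$ outside $H$ is at least $15D/16$. We can therefore form $D/2$ disjoint blocks outside $H$, each with squared norm in $[1,17/16]$. The Rademacher sum $Y$ of a block satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Y\ge1/2)\ge3/32$. The unused coordinates have a nonnegative sum with probability at least $1/2$.

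In both cases the measure is at least $2^{-D-1}(3/32)^{D/2}\ge e^{-2D}$. ∎

**The guarded solver.** The solver $\mathcal G$ stores a level $j$, initially $1$. On receiving $w$, it does the following.

1. If $j\le J$, it *inspects* $v=v(w,U_j)$. If $\langle v,h_j\rangle\ge D/8$, level $j$ is *passed*. In that case the solver records $v_j=v$, increases $j$ and repeats this step.
2. It replies with $\mathcal O_{\min\{j,J\}}(w)$.

Set $v_j=0$ for levels that are never passed. Let $V$ be the vector that equals $v_j$ on $U_j\setminus U_{j+1}$ for each $j\le J$. Then $\|V\|_2^2\le JD$.

The *guarded run* is the interaction of the algorithm with $\mathcal G$. It has three properties.

- **(F1)** The run does not use $b$. It uses $h_j$ only through the index of the call at which level $j$ is passed. This index has at most $M+1$ possible values, including "never".
- **(F2)** The vectors inspected at level $j$ are among the at most $M$ vectors that would be inspected there if that level were never passed. These are determined by the $x_i$, the coins, $h_1,\dots,h_{j-1}$, $U_1,\dots,U_j$ and $Z_1,\dots,Z_j$.
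- **(F3)** On input $S^{(i)}$, the vectors inspected at level $j$, and $v_j$ itself, depend on $x_i$ only through its coordinates outside $U_j$. The entire run depends on $x_i$ only through its coordinates outside $U_J$.

For $j<l\le J+1$, let $p_{jl}\in[2/3,1]$ be the probability that an element of $U_j$ is absent from $U_l$.

**Lemma A.2.** *With $\mathbb P$-probability at least $1-e^{-9s}$, every vector $v$ inspected at any level $j$ satisfies:*

*(a) $|\langle v,h_j-b\rangle|\le D/32$;*

*(b) $|\langle v,\xi\rangle_{U_j\setminus U_l}-p_{jl}\langle v,\xi\rangle|\le D/32$ for all $l>j$ and $\xi\in\{b,x_1,\dots,x_\nu\}$;*

*(c) $\langle v,z\rangle_{U_l}\le D/32$ for all $j<l\le J$ and $z\in Z_l$.*

*Proof.* Condition on $b$ and the variables in (F2), and fix one of the candidate vectors. By (4), part (a) fails with probability at most $2e^{-D/2048}$. The same bound holds for each case of (b), because the elements of $U_j$ enter $U_l$ independently.

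For (c), fix a position in the list $Z_l$. The variables $z_q\mathbf 1\{q\in U_l\}$, for $q\in U_j$, are independent and symmetric. Each is nonzero with probability at most $\pi$. Since $|v_q|\le1$, we have $\cosh(160v_q)-1\le v_q^2e^{160}$. Therefore
$$\mathbb E\exp\big(160\langle v,z\rangle_{U_l}\big)\le\exp\big(\pi e^{160}\|v\|_2^2\big)\le e^D .$$
By Markov's inequality, (c) fails with probability at most $e^{-4D}$ for this position, and at most $e^{-D}$ for the whole list.

A union bound gives a total failure probability of at most $5MJ^2(\nu+1)e^{-D/2048}\le e^{-9s}$. ∎

**Fingerprinting.** The next lemma says that a vector strongly correlated with $b$ must identify a record.

**Lemma A.3.** *Let $u$ be a function of the sets $U_j$ and of the objectives, passing times and output of the guarded run. With $\mathbb P$-probability at least $1-(J+1)e^{-9s}$, for every $K\ge\|u\|_2$,*
$$\max_i\langle u,x_i-b\rangle\le\tau K\quad\Longrightarrow\quad\langle u,b\rangle\le K\sqrt{JD}/40 .$$

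*Proof.* Given all rows, the coordinates of $b$ are independent. By Beta conjugacy, their mean is
$$\hat b=\frac{\sum_ix_i+\sum_jh_j}{\nu+J+2\kappa}.$$
Rearranging this formula yields
$$2\kappa\langle u,b\rangle=\sum_i\langle u,x_i-b\rangle+\sum_j\langle u,h_j-b\rangle+(\nu+J+2\kappa)\langle u,b-\hat b\rangle .$$

By (F1), $u$ is independent of $b$ given the rows. So (4) gives $\langle u,b-\hat b\rangle\le\tau\|u\|_2$, except with probability $e^{-9s}$.

Also by (F1), once everything except $h_j$ is fixed, $u$ lies in a fixed set of at most $M+1$ vectors. Hence $\langle u,h_j-b\rangle\le\sqrt D\,\|u\|_2/32$, except with probability $(M+1)e^{-D/2048}\le e^{-9s}$.

On these events, the premise of the lemma, together with $\nu\le1+n/g$, $J\le\kappa/2$ and (2), gives
$$\langle u,b\rangle\le K\Big(\frac{n\tau}{g\kappa}+3\tau+\frac{\sqrt D}{128}\Big)\le K\sqrt{JD}\Big(\frac1{100}+\frac3{1000}+\frac1{128}\Big)\le\frac{K\sqrt{JD}}{40}.\qquad∎$$

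**Lemma A.4.** *The guarded run is accurate with $\mathbb P$-probability at most $e^{-7s}$.*

*Proof.* The normalizing integral of the prior is at most $2$. Integrating the density over $[5\alpha,6\alpha]$ gives
$$\mathbb P(b_q\ge5\alpha)\ge\frac\alpha2\,e^{-72\alpha^2\kappa}=\frac\alpha2\,k^{-1/4}.$$
Since $\mathbb E[y_q\mid b]=b_q$ and $y_q\le1$, Jensen's inequality gives
$$\mathbb P(y_q\ge4\alpha)\ge\mathbb E(y_q-4\alpha)_+\ge\mathbb E(b_q-4\alpha)_+\ge\frac{\alpha^2}2\,k^{-1/4}.$$
Independently, $q\in U_J$ with probability $\pi^{J-1}\ge k^{-1/4}$. The number of $q\in U_J$ with $y_q\ge4\alpha$ is thus binomial, with mean at least $\alpha^2\sqrt k/2\ge2JD/\alpha^2$. By a Chernoff bound, it is at least $JD/\alpha^2$, except with probability $e^{-9s}$.

Let $a$ be the output, and let $u$ be the indicator vector of $\{q\in U_J:a_q\ge3\alpha\}$. Suppose that the count above holds and the run is accurate. Then $\|u\|_2^2\ge JD/\alpha^2$, and $y_q\ge2\alpha$ on the support of $u$. Consequently,
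$$\langle u,y\rangle\ge2\alpha\|u\|_2^2\ge2\sqrt{JD}\,\|u\|_2>0.\tag{5}$$

On the other hand, (F3) and (4) show that the event $\langle u,x_i-b\rangle>\tau\|u\|_2$ has $\mathbb P_i$-probability at most $e^{-9s}$. This event depends only on the instance and the output, so by (3) its $\mathbb P$-probability is at most $2e^{-8s}$.

Suppose that it occurs for no $i$, and that the event of Lemma A.3 holds for $u$. As $y$ is a convex combination of the $x_i$,
$$\langle u,y\rangle\le\big(\sqrt{JD}/40+\tau\big)\|u\|_2,$$
which contradicts (5). The run is therefore accurate with probability at most $(2\nu+J+2)e^{-8s}\le e^{-7s}$. ∎

**Solvers that wait for a record.** A call of the guarded run *accuses* $i$ if either of the following occurs during that call:

- some inspected vector has $\langle v,x_i-b\rangle>D/32$;
- level $J$ is passed and $\langle V,x_i-b\rangle>\tau\sqrt{JD}$.

Let $\mathcal G_i$ be the solver that follows $\mathcal G$ until the first call that accuses $i$. It answers that call and all later calls with $\mathcal O_{J+1}$. For each instance this is a valid solver, so (3) applies to it.

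**Lemma A.5.** *The run with $\mathcal G_i$ is accurate with $\mathbb P$-probability at most $5e^{-5s}$.*

*Proof.* Consider the guarded run on $S^{(i)}$, and condition on the coins and on all of the drawn objects except $x_i$. By (F3) and (4), an accusation of the first kind has probability at most $MJe^{-D/2048}\le e^{-9s}$.

For the second kind, reveal $x_i$ on the blocks $U_j\setminus U_{j+1}$ in order. By (F3), $v_j$ is determined before its own block is revealed. Applying Hoeffding's lemma one block at a time gives, for all $t$,
$$\mathbb E_i\exp\big(t\langle V,x_i-b\rangle\big)\le\exp(t^2JD/2).$$
Such an accusation therefore has probability at most $e^{-\tau^2/2}=e^{-9s}$.

Unless $i$ is accused, the run with $\mathcal G_i$ equals the guarded run. By Lemma A.4 and (3), the guarded run is accurate with $\mathbb P_i$-probability at most $2e^{-6s}$. So the run with $\mathcal G_i$ is accurate with $\mathbb P_i$-probability at most $4e^{-6s}$. A final application of (3) proves the lemma. ∎

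**Comparison with the exact solver.** Run the algorithm on $S$ against $\mathcal O_{J+1},\mathcal G,\mathcal G_1,\dots,\mathcal G_\nu$, using the same coins. Let $\mathcal E$ be the intersection of the events of Lemma A.1, Lemma A.2, and Lemma A.3 with $u=V$. Then
$$\mathbb P(\mathcal E^c)\le(J+3)e^{-9s}\le e^{-8s}.$$
We claim that on $\mathcal E$, every reply of $\mathcal G$ before the first accusing call equals the reply of $\mathcal O_{J+1}$.

First, level $J$ cannot be passed without an accusation. If level $j$ is passed, Lemma A.2(a) gives $\langle v_j,b\rangle\ge3D/32$. Part (b) then gives
$$\langle v_j,b\rangle_{U_j\setminus U_{j+1}}\ge\frac23\cdot\frac{3D}{32}-\frac D{32}=\frac D{32}.$$
Passing all levels thus implies $\langle V,b\rangle\ge JD/32$. By Lemma A.3 with $K=\sqrt{JD}$, some $i$ is then accused.

Hence each call before the first accusation ends with an unsuccessful inspection of $v=v(w,U_j)$ at some level $j\le J$. For every $i$,
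$$\langle v,x_i\rangle=\langle v,h_j\rangle+\langle v,b-h_j\rangle+\langle v,x_i-b\rangle\le\frac D8+\frac D{32}+\frac D{32}=\frac{6D}{32}.$$
Let $x\in\mathcal X_l$, with $l>j$, be built from the row $x_i$. By Lemma A.2(b), the coordinates in $U_j\setminus U_l$ contribute at most $7D/32$ to $\langle v,x\rangle$. By part (c), those in $U_l$ contribute at most $D/32$. Thus $\langle v,x\rangle\le D/4$.

Lemma A.1 now provides $z\in Z_j$ with $\langle w,z\rangle_{U_j}\ge\langle w,x\rangle_{U_j}$. The point of $\mathcal X_j$ built from $x_i$ and $z$ agrees with $x$ outside $U_j$. It is therefore at least as good as $x$, and it has a smaller level. So $\mathcal O_{J+1}(w)=\mathcal O_j(w)$, which proves the claim.

On $\mathcal E$, there are now two cases. If the guarded run accuses nobody, the exact run coincides with it. If its first accusing call accuses $i$, the exact run coincides with the run with $\mathcal G_i$. By Lemmas A.4 and A.5,
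$$\mathbb P(\text{the exact run is accurate})\le e^{-8s}+e^{-7s}+5\nu e^{-5s}<\frac12 .$$
Some fixed instance therefore has success probability below $1/2$. This contradicts the accuracy assumption, so (2) is false. ∎
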